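# A MATCHING LOWER BOUND FOR THE MULTIPLICATIVE PENALTY FUNCTION METHOD OVER A WIDE RANGE OF ACCURACIES

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of Iri and Imai solves a linear programming problem with $m$ constraints by applying Newton's method with exact line search to a convex multiplicative penalty function. Experiments suggested that the number of iterations grows like $\sqrt m$, whereas the best proved bound is linear in $m$. We show that the linear bound is attained. Consider bounded problems with known optimum value, started at a point where every slack is at least $m^{-3}$ times its maximum. For each fixed $\delta\in(0,1)$, the worst-case number of iterations needed to reduce the objective gap by a factor $\varepsilon$ is $\Theta(m\log(1/\varepsilon))$ in the range $\exp(-m^{1-\delta})\le\varepsilon\le 1/m$. The examples are nondegenerate and have $O(1/\delta)$ variables, and the superlinear convergence of the method is postponed on them for $m^{2-\delta}$ iterations. The lower bound tolerates a small fixed relative error in the line search. It also holds for Imai's extension to unknown optimum values, provided the initial lower bound is sufficiently accurate. In contrast, under the same assumptions the continuous Newton trajectories have length $O(\sqrt m\log(m/\varepsilon))$ in the projective metric.

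## Introduction

Shortly after Karmarkar's algorithm [7] appeared, Iri and Imai [6] proposed to solve a linear programming problem by minimizing one convex function with Newton's method and exact line search. They proved superlinear convergence for nondegenerate problems whose optimum value is known. Imai [4] removed the need to know that value by updating a lower bound on it. On random problems with $n$ variables and $m=2n$ constraints, he observed about $3\sqrt n$ iterations.

Later work supplied upper bounds. Iri [5] gave a proof of polynomiality, and Tsuchiya [12] established quadratic convergence in the degenerate case. Sturm and Zhang [11] showed that $O(mL)$ iterations suffice, where $L$ is the size of the problem. They obtained $O(\sqrt mL)$ only for a modified algorithm, analysed with a primal-dual potential function. This leaves the question whether the original method obeys the square-root law seen in the experiments.

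The closest lower bound that we know is due to Powell [9]. He showed that Karmarkar's algorithm with exact line search can creep along a polygon with $m$ sides and spend a number of iterations proportional to $m$ there. The idea of creeping along a polygon is taken from his work. Bertsimas and Luo [2] and Deza, Nematollahi and Terlaky [3] showed, for other algorithms, that the factor $\sqrt m$ cannot be improved by much. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [1] applies to methods confined to a neighbourhood of the central path, a restriction which the present method does not impose.

In this paper we prove that the method can need $\Omega(m)$ iterations for each of $m^{1-\delta}$ successive halvings of the objective gap, for any fixed $\delta\in(0,1)$. Over that range of accuracies, and from starting points whose slacks are within a polynomial factor of their maxima, the bound of Sturm and Zhang is therefore tight. It follows that no bound $O(m^{1-\delta}L)$ holds. Path-following methods need only $O(\sqrt m\log(m/\varepsilon))$ iterations from the same starting points [10].

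Two features of the question shape the construction. First, the method converges superlinearly on every fixed problem, so that no cone at the optimum can keep it slow. Second, the number of slow iterations is to exceed the number of constraints by far, so that each constraint must obstruct the iterates many times.

We let the iterates creep around several polygons at once, and place the sides so that the motions lock in phase. The polygons have slightly different periods, and their joint position does not recur for a very long time. A comparatively small number of further constraints makes the objective value decrease steadily along this long orbit.

We also show that a square-root law does hold for the continuous trajectories of Newton's method, when the feasible region is bounded and the optimum value is known. Thus the long paths in our examples arise from the discrete steps.

## 1. The Multiplicative Penalty Function Method

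We use the notation of [4]. Consider the problem

$$\text{minimize}\quad c\cdot x\qquad\text{s.t.}\quad a^i(x)\equiv a^i\cdot x-a^i_0\ge0\quad(i=1,\dots,m).\tag{P}$$

Throughout, the feasible region $X$ is bounded and has a point at which every $a^i(x)$ is positive, and $c\ne0$. Let $\hat c_0$ be the optimum value and $\hat x$ an optimum solution. For $c_0\le\hat c_0$ and $x\in\operatorname{Int}X$, put

$$c(x,c_0)=c\cdot x-c_0,\qquad F(x,c_0)=c(x,c_0)^{m+1}\Big/\prod_{i=1}^m a^i(x),$$

$$\eta=\nabla\log F,\qquad H=\nabla^2F/F=\nabla^2\log F+\eta\eta^{\mathrm T}.$$

With a direction $\xi$ at $x$ we associate

$$\gamma=\frac{c\cdot\xi}{c(x,c_0)},\qquad \omega^i=\frac{a^i\cdot\xi}{a^i(x)}-\gamma,\qquad\Omega=\sum_{i=1}^m\omega^i .$$

Formulae (1.1) and (1.2) of [4] then read

$$\eta\cdot\xi=\gamma-\Omega,\qquad \xi^{\mathrm T}H\xi=\Omega^2+\|\omega\|^2.\tag{1.1}$$

Since $X$ is bounded, the numbers $\omega^i+\gamma$ take both signs when $\xi\neq0$. Hence

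$$|\gamma|<\max_i|\omega^i|.\tag{1.2}$$

In particular, $H$ is positive definite and $F$ is strictly convex, as shown in [6].

The iteration from $x^{(\nu)}$ is as follows.

1° Choose a lower bound $c_0^{(\nu)}\le\hat c_0$.

2° Solve $H\xi=-\eta$ at $(x^{(\nu)},c_0^{(\nu)})$.

3° Find the minimizer $t^*$ of $F(x^{(\nu)}+t\xi,c_0^{(\nu)})$, and set $x^{(\nu+1)}=x^{(\nu)}+t^*\xi$. (If the ray meets an optimum solution, the algorithm may stop there.)

The *original method* [6] takes $c_0^{(\nu)}=\hat c_0$. The extended method [4] improves a given initial lower bound by means of dual solutions.

We measure the quality of a starting point by its *eccentricity*

$$R=\max_i\ \max_{x\in X}\ a^i(x)/a^i(x^{(0)}).$$

The following is the bound of [11] in the form that we need. A short proof is included for completeness.

**Theorem 1.1.** (Sturm and Zhang [11]) For $0<\varepsilon<1$, the original method reduces $c(x,\hat c_0)$ by the factor $\varepsilon$ within $\lceil20(m+1)\log(R/\varepsilon)\rceil$ iterations.

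Proof: For $\xi=\hat x-x$ we have $\gamma=-1$ and $\omega^i=a^i(\hat x)/a^i(x)\ge0$. Thus

$$\eta\cdot(x-\hat x)=1+\Omega\ge1,\tag{1.3}$$

and $\xi^{\mathrm T}H\xi\le2\Omega^2$. The Newton direction maximizes $-\eta\cdot\xi/(\xi^{\mathrm T}H\xi)^{1/2}$. When it is normalized by $\xi^{\mathrm T}H\xi=1$, it therefore satisfies $\gamma-\Omega\le-1/\sqrt2$, $\|\omega\|\le1$ and $|\gamma|\le1$.

Take $s=1/6$ and the step length $s/(1-s\gamma)$. The new point is interior, and $\log F$ changes by

$$-\log(1-s\gamma)-\sum_i\log(1+s\omega^i)\le s(\gamma-\Omega)+2s^2<-\frac1{20}.$$

Hence $c(x^{(\nu)},\hat c_0)^{m+1}\le e^{-\nu/20}R^m\,c(x^{(0)},\hat c_0)^{m+1}$. □

## 2. Lengths of the Newton Trajectories

Let $c_0=\hat c_0$, and let $x(s)$ solve $\dot x=-H^{-1}\eta$ with $x(0)=x^{(0)}$. By the preceding proof, $\log F$ decreases at rate at least $1/2$. A set on which $F$ is bounded above and $c(x,\hat c_0)$ is bounded away from zero has compact closure in $\operatorname{Int}X$. Hence the trajectory reaches every smaller positive level of the objective gap.

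The *projective length* of a curve is the Euclidean length of its image under

$$x\mapsto\big(\log(a^i(x)/c(x,\hat c_0))\big)_{i=1}^m .$$

It equals $\int\|\omega\|\,ds$, where $\omega$ is formed from $\xi=\dot x$. Estimates of order $\sqrt m$ are familiar for central paths (see [8]). The next one holds from any starting point.

**Theorem 2.1.** If $c(x(s_1),\hat c_0)=\varepsilon\,c(x^{(0)},\hat c_0)$ with $\varepsilon\le1$, then the projective length of the trajectory on $[0,s_1]$ is at most $\sqrt{2(m+2)}\,\log(3mR/\varepsilon)$.

Proof: Along the trajectory, $\frac{d}{ds}\nabla F=-\nabla F$. Consequently

$$\eta(x(s))=\mu(s)\,\eta(x^{(0)}),\qquad \mu(s)=e^{-s}F(x^{(0)})/F(x(s)).$$

By (1.3),

$$1/\mu(s_1)\le\eta(x^{(0)})\cdot(x(s_1)-\hat x)\le(m+1)\varepsilon+mR\le3mR .$$

Put $\Lambda=\log(3mR/\varepsilon)$. Since $F(x^{(0)})/F(x(s_1))\le(R/\varepsilon)^{m+1}$, the definition of $\mu$ gives $s_1\le(m+2)\Lambda$.

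For $\xi=\dot x$, (1.1) gives $\Omega^2+\|\omega\|^2=\Omega-\gamma$ and $(\log\mu)'=\Omega-\gamma-1$. Therefore

$$\|\omega\|^2=\Omega(1-\Omega)-\gamma\le1-\Omega-\gamma=-(\log\mu)'-2\gamma .$$

The integral of $\gamma$ is $\log\varepsilon$, so that $\int_0^{s_1}\|\omega\|^2ds\le2\Lambda$. The Cauchy–Schwarz inequality completes the proof. □

## 3. A Stable Creeping Motion

In this section we study a limiting model of a polygon with many sides, seen from a point close to its boundary.

Let $b>0$, let $\mathcal A_0\subset[0,1)$ be a nonempty set of $D$ points, and put $\mathcal A=\mathcal A_0+\mathbf Z$. In this section an unmarked $\sum$ denotes the limit, as $M\to\infty$, of the sum over $\theta=\theta_0+l$ with $\theta_0\in\mathcal A_0$ and $|l|\le M$. Define

$$P_\theta(\alpha,\beta)=b+\theta^2+2\theta\alpha+\beta,\qquad u=\frac{1+2\theta}{b+\theta^2},\qquad w=\frac{1-2\theta}{b+\theta^2},\qquad g=\sum w,$$

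$$f(\alpha,\beta)=-g\alpha-\sum\log\frac{P_\theta(\alpha,\beta)}{P_\theta(0,0)}\qquad(\beta>\alpha^2-b).$$

The logarithm is $2\alpha/\theta+O(\theta^{-2})$ locally uniformly, also for complex arguments. Thus $f$ is analytic, and its Hessian is positive definite.

The affine map $S(\alpha,\beta)=(\alpha+1,\ \beta+2\alpha+1)$ satisfies $P_\theta\circ S=P_{\theta+1}$. Shifting the index in the series for $\nabla f$ shows that

$$f\circ S-f\ \text{ is constant}.\tag{3.1}$$

Write vectors in the basis $e_1=(1,1)$, $e_2=(-1,1)$. The derivatives of $\log P_\theta$ at the origin along $e_1$ and $e_2$ are $u$ and $w$. Put

$$U=\sum u^2,\qquad W=\sum w^2,\qquad t_0=\frac{U}{\sum(u+w)},\qquad\kappa=\frac{U}{t_0W},$$

$$J=(1-t_0)\begin{pmatrix}1&0\\0&1\end{pmatrix}+2\begin{pmatrix}\sum u^3/U&\sum u^2w/U\\ \sum u^2w/W&\sum uw^2/W\end{pmatrix},$$

$$M_0=\begin{pmatrix}J_{21}&J_{22}\\-\kappa J_{21}&\kappa(1-J_{22})\end{pmatrix},\qquad M_1=\begin{pmatrix}0&1\\-1&2\end{pmatrix}J .$$

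We take $k$ copies of the model, which share one line search. Let $d=-(\nabla^2f)^{-1}\nabla f$. For $p=(p_1,\dots,p_k)\in(\mathbf R^2)^k$, let $t(p)$ minimize $\sum_{r=1}^kf(p_r+t\,d(p_r))$, and set

$$\Phi(p)_r=S^{-1}\big(p_r+t(p)\,d(p_r)\big).$$

A fixed point of $\Phi$ is a motion which advances by one period in every copy at every iteration.

**Lemma 3.1.** Suppose $\sum uw=0$. Then $t(p)$ and $\Phi(p)$ are defined and smooth near $0$, with $t(0)=t_0$ and $\Phi(0)=0$. Every eigenvalue of $\Phi'(0)$ is an eigenvalue of $M_0$ or $M_1$.

Proof: At the origin the Hessian is $\operatorname{diag}(U,W)$. The components of the gradient are $-g-\sum u=-U/t_0$ and $g-\sum w=0$. Hence $t_0d(0)=e_1=S(0)$.

Let $C$ be the linear part of $S^{-1}$. Then $Ce_1=-e_2$ and $Ce_2=e_1+2e_2$, so that $M_1=CJ$. By (3.1), for every vector $\xi=\xi_1e_1+\xi_2e_2$,

$$\nabla f(e_1)\cdot\xi=-\frac U{t_0}\xi_2,\qquad \nabla^2f(e_1)[\xi,e_1]=-W\,(C\xi)_2.\tag{3.2}$$

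The first formula shows that $e_1$ is the minimizer along its ray. The implicit function theorem gives the first assertion.

The derivative of $p_r\mapsto p_r+t_0d(p_r)$ at $0$ is

$$(1-t_0)\,\mathrm{Id}-(\nabla^2f)^{-1}\nabla^3f[e_1].$$

This equals $J$, because $\nabla^3(-\log P_\theta)=-2(\nabla P_\theta/P_\theta)^{\otimes3}$. To first order, the new point in copy $r$ is thus $e_1+Jp_r+se_1$, with $s$ common to all copies. The search direction, multiplied by $t_0$, is $e_1+(J-\mathrm{Id})p_r$.

Put $p_r'=C(Jp_r+se_1)$. By (3.2), the linearized line search condition is

$$\sum_{r=1}^k\Big[W\,(p'_r)_2+\frac U{t_0}\big((J-\mathrm{Id})p_r\big)_2\Big]=0 .$$

If $\sum_rp_r=0$, then $s=0$ and $p'_r=M_1p_r$. If all the $p_r$ are equal, then $(p'_r)_1=(Jp_r)_2$ and $(p_r')_2=-\kappa((J-\mathrm{Id})p_r)_2$, that is, $p'_r=M_0p_r$. These two invariant subspaces are complementary. □

The sides can be placed so that this motion attracts.

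**Lemma 3.2.** There exist $b$ and $\mathcal A_0$ such that $\sum uw=0$, $g>0$, $0<t_0<2$, and both $M_0$ and $M_1$ have spectral radius less than $1$.

Proof: We first replace $\sum$ by an integral $\langle\cdot\rangle$ over $\mathbf R$ against a positive continuous density $\rho$ of period $1$. For $b=1/4$ and $\rho=1$, the integrals of $(b+\theta^2)^{-j}$ for $j=1,2,3$ are $2\pi$, $4\pi$ and $12\pi$. It follows that the five functions

$$u^2,\quad w^2,\quad uw,\quad u^2w,\quad uw^2\tag{3.3}$$

have integrals $8\pi\,(1,1,0,1,1)$, and that $\langle w\rangle=2\pi$.

The functions (3.3) are linearly independent. Indeed, a linear relation among them has the form

$$(b+\theta^2)Q_2(\theta)+(1-4\theta^2)Q_1(\theta)=0,\qquad\deg Q_j\le j.$$

Then $Q_1$ vanishes at $\pm\mathrm i\sqrt b$, so that $Q_1=Q_2=0$ and all five coefficients vanish.

Their periodizations $G_1,\dots,G_5$, obtained by summing over integer translates, are also independent. For a nonzero combination of (3.3) has a pole at one of $\pm\mathrm i\sqrt b$, and no other translate can cancel that pole. Thus the Gram matrix of the $G_j$ on $[0,1]$ is invertible. It depends continuously on $b$.

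Now let $b=1/4+\tau$ with $\tau>0$ small. Solving a linear system with this Gram matrix, we find $\rho=1+\sum_{j=1}^5\rho_jG_j$ for which the integrals of (3.3) are

$$8\pi\,(1,\ 1,\ 0,\ 1-4\tau,\ 1-5\tau).$$

As $\tau\to0$, $\rho\to1$ uniformly. Hence $\rho>0$ and $\langle w\rangle>0$ for small $\tau$.

The remaining moments are determined by the identity

$$u^2+w^2=4(u+w)-2\tau(u+w)^2 .$$

Integrating it gives $\langle u+w\rangle=4\pi(1+2\tau)$. Multiplying by $u$ and integrating gives $\langle u^3\rangle=8\pi(3-7\tau)+O(\tau^2)$. Up to terms $O(\tau^2)$, we obtain

$$t_0=2-4\tau,\qquad\kappa=\tfrac12+\tau,\qquad J=\begin{pmatrix}5-10\tau&2-8\tau\\2-8\tau&1-6\tau\end{pmatrix},$$

$$\det M_0=1-2\tau,\quad\operatorname{tr}M_0=2-5\tau,\qquad\det M_1=1-8\tau,\quad\operatorname{tr}M_1=2-12\tau .$$

A real $2\times2$ matrix has spectral radius less than $1$ if $|\det|<1$ and $|\operatorname{tr}|<1+\det$. Both matrices satisfy these conditions for small $\tau$. Moreover, with $\rho$ held fixed, $\partial\langle uw\rangle/\partial b$ tends to $-16\pi$ as $\tau\to0$. Fix $\tau$ so small that this derivative is negative and all the strict inequalities hold.

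Finally, let $\mathcal A_0$ consist of $D$ points dividing $[0,1)$ into intervals of equal $\rho$-measure. After multiplication by $D^{-1}\int_0^1\rho$, each sum above converges to the corresponding integral as $D\to\infty$. The convergence is locally uniform in $b$, since the periodizations are continuous in $(\theta,b)$.

As $\langle uw\rangle$ changes sign at $1/4+\tau$, there are values $b_D\to1/4+\tau$ at which $\sum uw=0$. The quantities $t_0$, $\kappa$ and $J$ depend only on ratios of sums. Hence all the strict inequalities persist for large $D$. □

We fix such $b$ and $\mathcal A_0$ from now on. Thus $b$, $D$, $g$ and $t_0$ are absolute constants.

## 4. A Linear Programming Problem

Fix $k\ge2$ and let $m$ be large. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $k$. The symbol $o(1)$ denotes a quantity tending to zero as $m\to\infty$, uniformly in the iteration number and in the points considered. Put

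$$B=\Big\lfloor\Big(\frac m{3kD}\Big)^{1/(k+8)}\Big\rfloor,\qquad N=B^{k+8},\qquad T=\Big\lfloor\frac{NB^{k-1}}4\Big\rfloor,\qquad\lambda=\frac{kg}{m+1},$$

$$N_1=N,\qquad N_r=N(1+B^{1-r})\quad(2\le r\le k),\qquad\varphi_r=2\pi/N_r .$$

Then $N=\Theta(m)$ and $T=\Theta(m^{2-9/(k+8)})$, while $\lambda$ and the $\varphi_r$ are $\Theta(1/N)$.

The problem $(\mathrm P_m)$ has a real variable $y$ and complex variables $v_1,\dots,v_k$, that is, $2k+1$ real variables. It asks to minimize $y$ under three kinds of constraints.

*Sides.* For each $r$ and each $\theta\in\mathcal A$ modulo $N_r$, require

$$b+2\varphi_r^{-2}\big(1-\operatorname{Re}(v_re^{\mathrm i\varphi_r\theta})\big)\ge0.\tag{4.1}$$

*Floors.* For each multiple $j$ of $N/B^4$ in $[0,T]$, require $y\ge\ell_j(v)$, where

$$\ell_j(v)=e^{-\lambda j}\Big[1-\sum_{r=1}^k\Big(\frac{\lambda}{k\varphi_r}\operatorname{Im}(v_re^{-\mathrm i\varphi_rj})+B^3\big(1-\operatorname{Re}(v_re^{-\mathrm i\varphi_rj})\big)\Big)\Big].\tag{4.2}$$

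Let $n_*$ be the least integer with $2^{n_*}\ge8ke^{\lambda T}$. Add $2k+1$ further floors:

$$2^{n_*}y\ge\operatorname{Re}v_r,\qquad2^{n_*}y\ge\operatorname{Im}v_r,\qquad2^{n_*}y\ge-\sum_{r=1}^k(\operatorname{Re}v_r+\operatorname{Im}v_r).\tag{4.3}$$

We write all the floors as $y\ge\ell_j(v)$ $(j\in I)$. Their number is $|I|=O(B^{k+3})$.

*Ceilings.* Add copies of $y\le N$ until there are exactly $m$ constraints. There are at most $2kDN$ sides and $o(N)$ floors, so at least one copy is added.

To make the data rational, round the coefficients of (4.1) and of $2^{\lfloor\lambda j/\log2\rfloor}\ell_j$ in (4.2) to multiples of $N^{-5}$. From now on $(\mathrm P_m)$ and $\ell_j$ refer to the rounded data.

The sides force $|v_r|\le2$, and the sum of the constraints (4.3) gives $y\ge0$. Thus the feasible region is bounded. The value $y=0$ is possible only for $v=0$, and all constraints other than (4.3) are inactive there. Hence $\hat c_0=0$, the origin is the unique optimum solution, and there is neither primal nor dual degeneracy at the optimum.

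For each integer $\nu\in[0,T]$, define affine coordinates $p_r=(\alpha_r,\beta_r)$, called *frame $\nu$*, by

$$v_r=e^{\mathrm i\varphi_r\nu}\big(1+\mathrm i\varphi_r\alpha_r-\tfrac12\varphi_r^2\beta_r\big).\tag{4.4}$$

By Taylor expansion, a point with bounded coordinates $p_r$ in frame $\nu$ has coordinates $S^{-1}p_r+O(N^{-2})$ in frame $\nu+1$. Let

$$K=\{(\alpha,\beta)\mid\ |\alpha|\le2,\ \ \alpha^2-b/2\le\beta\le5\}.$$

This compact convex set contains the segment from $0$ to $e_1$ in its interior. We write $\phi\approx\psi$ if the first and second derivatives of $\phi-\psi$ are $o(1)$ on the set under consideration.

**Lemma 4.1.** In every frame, the sides of the $r$th polygon have positive slacks for $p_r\in K$. Minus the sum of their logarithms is $\approx f(p_r)+g\alpha_r$ on $K$.

Proof: Omit the index $r$, and ignore the rounding at first. Since $\mathcal A$ is invariant under integer shifts, the slacks are

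$$\tilde P_\theta=b+2\varphi^{-2}(1-\cos\varphi\theta)+2\varphi^{-1}\alpha\sin\varphi\theta+\beta\cos\varphi\theta,$$

where $\theta=\theta_0+l$ and $-N_r/2<l\le N_r/2$. For fixed $\theta$, $\tilde P_\theta$ tends to $P_\theta$, which is at least $b/2$ on $K$. For large $|\theta|$ the second term dominates. Hence $\tilde P_\theta=\Theta(1+\theta^2)$ uniformly on $K$.

It follows that all first and second derivatives of $\log\tilde P_\theta$ are $O((1+\theta^2)^{-1})$, except that the first derivative in $\alpha$ contains the additional term

$$G(\theta)=2\varphi^{-1}\sin\varphi\theta\big/\tilde P_\theta(0,0).$$

The function $G$ is odd, and $G'(\theta)=O((1+\theta^2)^{-1})$. Thus $G(\theta_0+l)+G(\theta_0-l)=O(l^{-2})$. A possible unpaired term with $l=N_r/2$ is $O(1/N)$. Dominated convergence now proves the claim. The rounding contributes $O(N^{-5})$ for each of $O(N)$ sides. □

The next lemma says that the joint position on the polygons does not recur before time $T$.

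**Lemma 4.2.** If $|l|\le T$ and every $l/N_r$ is within $1/(16B)$ of an integer, then $|l|\le N/(16B)$.

Proof: Suppose $|l|\le NB^{r-1}/4$ for some $r\ge2$, as is the case for $r=k$. The number

$$\frac l{N_1}-\frac l{N_r}=\frac lN\cdot\frac{B^{1-r}}{1+B^{1-r}}$$

has absolute value at most $1/4$ and is within $1/(8B)$ of an integer. Its absolute value is therefore at most $1/(8B)$, which gives $|l|\le NB^{r-2}/4$. By descending induction, $|l|\le N/4$. The hypothesis for $r=1$ then gives the result. □

**Lemma 4.3.** In frame $\nu$ there are numbers $\sigma_j\ge0$ $(j\in I)$, with $\min_j\sigma_j=O(B^{-5})$, such that

$$e^{\lambda\nu}\ell_j(v)=1-\sigma_j-\frac\lambda k\sum_{r=1}^k\alpha_r+E_j(p).$$

Here $E_j$ is affine, and its largest coefficient in absolute value, including the constant term, satisfies

$$\|E_j\|=O\big((B^{-1}+B^4\sigma_j)/N\big).\tag{4.5}$$

Proof: Let $\sigma_j$ be the value of $1-e^{\lambda\nu}\ell_j$ at $p=0$ before rounding. For the floors (4.3) we have $\sigma_j\ge3/4$ and $\|E_j\|=O(1/N)$, as required.

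For a floor (4.2), put $l=\nu-j$ and $\Delta=\big(\sum_r(1-\cos\varphi_rl)\big)^{1/2}$. Then

$$\sigma_j=1-e^{\lambda l}\Big[1-\sum_r\frac\lambda{k\varphi_r}\sin\varphi_rl-B^3\Delta^2\Big].$$

Before rounding, the coefficient of $\alpha_r$ in $E_j$ is

$$\frac\lambda k\big(1-e^{\lambda l}\cos\varphi_rl\big)-e^{\lambda l}B^3\varphi_r\sin\varphi_rl,$$

and that of $\beta_r$ is $O(e^{\lambda l}B^3/N^2)$. Rounding adds $O(e^{\lambda l}N^{-5})$ to each coefficient.

Suppose first that $|l|\le N/(16B)$. Then $\Delta=\Theta(|l|/N)$ and $e^{\lambda l}=1+O(1/B)$. The sum of the sine terms is $\lambda l+O(\Delta^3)$, and $e^{\lambda l}(1-\lambda l)=1+O(\Delta^2)$. Hence $\sigma_j=\Theta(B^3\Delta^2)$. The coefficient of $\alpha_r$ is $O(B^3\Delta/N)$, and $2B^3\Delta\le B^{-1}+B^7\Delta^2$. The other contributions are $O(1/(BN))$. This gives (4.5). Some $j$ has $|l|\le N/B^4$, and for this $j$ we have $\sigma_j=O(B^{-5})$.

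In the remaining case, Lemma 4.2 gives $1/\Delta=O(B)$. The term $B^3\Delta^2$ then dominates the bracket, so that

$$\sigma_j\ge1+\tfrac12e^{\lambda l}B^3\Delta^2 .$$

Therefore $\|E_j\|=O((1+e^{\lambda l}B^3)/N)=O(B^2\sigma_j/N)$. □

At a point where all the floor slacks $s_j=y-\ell_j(v)$ are positive, define

$$h=\Big(\sum_{j\in I}s_j^{-2}\Big)^{-1/2},\qquad\zeta=h\Big(\frac{m+1}y-\sum_{j\in I}\frac1{s_j}\Big).$$

The number $\zeta$ measures the imbalance between the objective function and the floors in the $y$ direction. When it is small, the terms $E_j$ are negligible even in total.

**Lemma 4.4.** Suppose that all $s_j>0$, that $|\zeta|\le1/2$, and that $p\in K^k$ in frame $\nu$. Then

$$\sum_{j\in I}\frac y{s_j}=\Theta(N),\qquad\frac hy=O\Big(\frac{\sqrt{|I|}}N\Big),\qquad e^{\lambda\nu}y=1+o(1),\qquad\sum_{j\in I}\frac{\|E_j\|}{e^{\lambda\nu}s_j}=o(1).$$

Proof: We have $|I|^{-1/2}\sum_j s_j^{-1}\le1/h\le\sum_j s_j^{-1}$. Together with $|\zeta|\le1/2$, this gives

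$$\tfrac23(m+1)\le\sum_jy/s_j\le2(m+1),$$

and the first two assertions follow.

Put $\bar y=e^{\lambda\nu}y$ and $\bar s_j=e^{\lambda\nu}s_j$. By Lemma 4.3,

$$\bar s_j=\bar y-1+(1+o(1))\sigma_j+O(1/N).\tag{4.6}$$

Applying (4.6) to the smallest $\sigma_j$ gives $\bar y\ge1-O(B^{-5})$. The smallest $\bar s_j$ is $O(\bar y|I|/N)=o(\bar y)$, and applying (4.6) to it gives $\bar y\le1+o(1)$.

Now (4.6) yields $\sigma_j\le2\bar s_j+O(B^{-5})$ for every $j$. Substituting in (4.5), we obtain

$$\sum_j\frac{\|E_j\|}{\bar s_j}=O\Big(\frac1{BN}\sum_j\frac1{\bar s_j}+\frac{B^4|I|}N\Big)=O(1/B).\qquad\square$$

## 5. The Number of Iterations

We now run the algorithm on $(\mathrm P_m)$. We allow any lower bounds satisfying

$$-e^{-\lambda T}/N\le c_0^{(\nu)}\le0,\tag{5.1}$$

and any step lengths between $(1-\chi)t^*$ and $(1+\chi)t^*$. Condition (5.1) covers the original method. It also covers every rule for improving a valid lower bound, including that of [4], once the initial bound satisfies it.

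**Lemma 5.1.** Let $\nu<T$. Suppose $x^{(\nu)}$ has coordinates $p$ in fr'ame $\nu$ and imbalance $\zeta$, where $\|p\|$, $|\zeta|$ and $\chi$ are less than a suitable positive constant. Then $x^{(\nu+1)}$ is an interior point. Its coordinates $p'$ in frame $\nu+1$ and its imbalance $\zeta'$ satisfy

$$(p',\zeta')=\big(\Phi'(0)p,\ (1-t_0)\zeta\big)+O(\|p\|^2+\zeta^2+\chi)+o(1).$$

Proof: Let $y$, $s_j$ and $h$ be the values at $x^{(\nu)}$. Describe a general point by its coordinates $\tilde p$ in frame $\nu$ and by a number $z$, its objective value being

$$\tilde y=y-e^{-\lambda\nu}\frac\lambda k\sum_r(\tilde\alpha_r-\alpha_r)+hz .$$

These are affine coordinates, so that we may compute the iteration in them. We examine $\log F$ on $K^k\times[-1/2,1/2]$ with the help of Lemma 4.4.

The derivatives of $\tilde y$ are $O(y\sqrt{|I|}/N)$, and $|c_0^{(\nu)}|=O(y/N)$. Since $|I|=o(N)$ and $(m+1)\lambda/k=g$,

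$$(m+1)\log(\tilde y-c_0^{(\nu)})\approx(m+1)\log\tilde y\approx-g\sum_r\tilde\alpha_r+\frac{(m+1)h}{y}z .$$

The slack of floor $j$ is

$$s_j\Big(1+\frac h{s_j}z-\frac{E_j(\tilde p)-E_j(p)}{e^{\lambda\nu}s_j}\Big).$$

Here $1+hz/s_j\ge1/2$. By the last assertion of Lemma 4.4, these slacks are positive, and the sum of their logarithms is $\approx\sum_j\log(1+hz/s_j)$. The $O(N)$ ceilings have slacks of order $N$, and their total contribution is $\approx0$. Combining these facts with Lemma 4.1, we have

$$\log F\approx\sum_{r=1}^kf(\tilde p_r)+\psi(z),\qquad\psi(z)=\frac{(m+1)h}yz-\sum_{j\in I}\log\Big(1+\frac h{s_j}z\Big).\tag{5.2}$$

Since $\sum_j(h/s_j)^2=1$,

$$\psi'(0)=\zeta,\qquad\psi''(0)=1,\qquad|\psi'''(z)|\le16\quad(|z|\le1/2).$$

In particular, $\nabla^2\log F$ is positive definite at $x^{(\nu)}$. By the rank-one update formula, $-H^{-1}\eta$ is a positive multiple of $-(\nabla^2\log F)^{-1}\eta$. The search direction can therefore be normalized to

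$$\big(d(p_1),\dots,d(p_k),-\zeta\big)+o(1).$$

For step lengths $t$ near $t_0$, the trial point lies in the set on which (5.2) holds. There the derivative of $\log F$ along the ray is

$$\frac d{dt}\sum_rf(p_r+t\,d(p_r))+O(\zeta^2)+o(1).$$

The first term vanishes at $t(p)$, and its own derivative is bounded below by a positive constant. Hence the whole expression vanishes at some $t=t(p)+O(\zeta^2)+o(1)$. As $F$ is strictly convex, this $t$ is the minimizer along the entire ray.

Passing to frame $\nu+1$, we get

$$p'=\Phi(p)+O(\zeta^2+\chi)+o(1).$$

The new $z$ coordinate is $z'=-t_0\zeta+O(\|p\|^2+\zeta^2+\chi)+o(1)$. The approximations above, differentiated in $z$, give

$$\zeta'=\psi'(z')/\sqrt{\psi''(z')}+o(1)=\zeta+z'+O(\zeta^2+z'^2)+o(1).$$

The lemma follows. □

We choose the starting point as follows. Set $v_1=\dots=v_k=1$, which is $p=0$ in frame $0$. The imbalance is negative when $y$ is slightly above $\max_j\ell_j(v)>0$. It is positive for large $y$, because $|I|<m+1$. Take a zero of the imbalance, which is $1+o(1)$ by Lemma 4.4, and round it to a multiple of $N^{-5}$. All floor slacks are at least a constant times $1/N$, so the resulting point $x^{(0)}$ has $\zeta=o(1)$.

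Over the feasible region, the slacks of the sides are $O(N^2)$ and the other slacks are $O(N)$. At $x^{(0)}$, the slacks of the sides and the ceilings are bounded below by a positive constant. Hence $R=O(N^2)\le m^3$ for large $m$.

**Theorem 5.1.** For every $k\ge2$ there is a constant $\chi>0$ such that the following holds for all sufficiently large $m$. Run the algorithm on $(\mathrm P_m)$ from $x^{(0)}$, with lower bounds satisfying (5.1) and with relative errors of at most $\chi$ in the step lengths. Then, for all $\nu\le T=\Theta(m^{2-9/(k+8)})$,

$$y^{(\nu)}=(1+o(1))\exp\Big(-\frac{kg\,\nu}{m+1}\Big),\qquad|v_r^{(\nu)}|=1+o(1)\quad(r=1,\dots,k).$$

Proof: By Lemmas 3.1 and 3.2, the linear map in Lemma 5.1 has spectral radius less than $1$. Choose a norm on $\mathbf R^{2k+1}$ in which its operator norm is at most $1-2\vartheta$, with $\vartheta>0$.

Choose $r_0>0$ so small that, on the ball of radius $r_0$, Lemma 5.1 applies and its quadratic error is at most $\vartheta r_0$. Then take $\chi$ so small and $m$ so large that the other errors total at most $\vartheta r_0$. If $(p,\zeta)$ lies in this ball, so does $(p',\zeta')$.

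The initial state lies in the ball, and therefore so do all states up to time $T$. The conclusions follow from Lemma 4.4 and (4.4). □

**Corollary 5.1.** Fix $\delta\in(0,1)$. Consider the original method on bounded problems with $m$ constraints and starting points of eccentricity at most $m^3$. For all sufficiently large $m$ and all $\varepsilon$ with

$$\exp(-m^{1-\delta})\le\varepsilon\le1/m,$$

the worst-case number of iterations needed to reduce $c(x,\hat c_0)$ by the factor $\varepsilon$ is

$$\Theta(m\log(1/\varepsilon)),$$

with constants depending only on $\delta$. For each such $m$, a single nondegenerate problem in $O(1/\delta)$ variables attains the lower bound for all these $\varepsilon$.

Proof: The upper bound is Theorem 1.1, since $\log(R/\varepsilon)\le4\log(1/\varepsilon)$.

For the lower bound take $k=\lceil9/\delta\rceil$. Then $\lambda T\ge m^{1-\delta}$ for large $m$. If $\nu\le(m+1)\log(1/\varepsilon)/(2kg)$, then $\nu\le T$, and Theorem 5.1 gives

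$$y^{(\nu)}/y^{(0)}\ge(1-o(1))\sqrt\varepsilon>\varepsilon.\qquad\square$$

The result can also be expressed in terms of two customary measures of the size of a problem.

**Corollary 5.2.** Fix $\delta\in(0,1)$, let $k=\lceil9/\delta\rceil$, and let $m$ be sufficiently large. During the first $T$ iterations of the original method on $(\mathrm P_m)$ from $x^{(0)}$, the distance to the optimum solution is at least $1$. Moreover, the following hold.

(a) Let $L$ be the bit length of the largest subdeterminant of the data, after denominators are cleared. Then $T$ is at least a positive constant times $mL$.

(b) If equality constraints are allowed, $(\mathrm P_m)$ has an affinely equivalent formulation whose sparse binary encoding has total length $L=O(m\log m)$. For this $L$ we have $T\ge m^{1-\delta}L$.

In both cases the objective value exceeds $2^{-L}$ throughout these iterations.

Proof: The optimum solution is the origin, and $\|v^{(\nu)}\|=\sqrt k+o(1)$.

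After multiplication by $N^5$ and the indicated powers of $2$, all the data are integers of $O(\lambda T+\log m)=O(T/m)$ bits. The order of a subdeterminant is at most $2k+2$. This proves (a).

For (b), introduce variables $y_0=y$ and $y_{n+1}=2y_n$ for $0\le n<n_*$, and replace $2^ny$ by $y_n$ in the floors. Since $n_*=O(m)$, there are $O(m)$ nonzero coefficients of $O(\log m)$ bits each. Within the affine subspace defined by the equalities, the function $F$ and the iterates are unchanged. The inequality $T\ge m^{1-\delta}L$ follows from $9/(k+8)<\delta$.

Finally, $L\ge n_*$ in both cases, and $y^{(\nu)}\ge e^{-\lambda T}/2>2^{-n_*}$. □

The constant $D$ comes from a limiting argument, and we have not estimated the size at which these examples take effect. They do not contradict the behaviour observed on random problems in [4]. It remains open whether the bound $O(m\log(1/\varepsilon))$ is tight when $\log(1/\varepsilon)$ is much larger than $m$, or when the starting point is required to lie on the central path.
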